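# Dimensioning a queue with state-dependent batch arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Customers often arrive in groups, at a rate that depends on how crowded the system is. We ask when a single rejection threshold minimizes the long-run holding and rejection cost of such a Markovian queue. The holding cost is convex and strictly increasing, and the departure rate is concave and nondecreasing. The arrival rate may be unbounded, and thresholds compete against all history-dependent policies.

Suppose that the arrival rate is convex, or convex until the departure rate has saturated and for as long afterwards as it decreases, and nondecreasing from then on. We prove that a threshold is optimal for divisible batches of any distribution with finite mean, and for indivisible batches of equal size. In both cases we give a stopping rule for the threshold and, for positive arrival rates, a necessary and sufficient condition for it to be infinite. For divisible batches in the $s$-server queue, the shape condition is exact: if a nonnegative profile $\ell$ violates it, then no threshold is optimal for some arrival rate $\lambda_0+\gamma\ell(x)$, some costs and some batch distribution. For individual arrivals, no shape condition is needed.

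**Keywords:** Queueing; admission control; batch arrivals; state-dependent arrivals; threshold policy.

## 1 Introduction

A visible crowd attracts some customers and deters others. A manager who admits a customer therefore changes the future demand as well as the present congestion. The simplest way to run such a system is to fix a capacity and turn away the excess. It is useful to know when this rule loses nothing.

Legros (2021) studied this question for an $s$-server queue in which customers arrive one at a time, at rate $\lambda(x)$ when $x$ are present. His Theorem 1 gives threshold optimality when $\lambda$ is decreasing and convex. His Theorem 3 states that, when $\lambda$ is increasing, the first local minimum of the cost as a function of the threshold is optimal among stationary policies. He asked for an extension to arbitrary rates and for an exact condition under which the threshold is infinite. He also proposed batch arrivals and abandonment as further extensions.

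Batches change the nature of the problem. With individual arrivals, the first state in which the manager rejects is a barrier, so every deterministic stationary policy eventually acts as a threshold policy. A batch can jump over that state. Moreover, the usual proof by convexity of the value function is unavailable: with batches, this function can fail to be convex even when $\lambda$ is decreasing and convex.

Our main result, Theorem 1, establishes threshold optimality among all policies. It covers individual arrivals with any rate. It also covers divisible batches of any distribution with finite mean, and indivisible batches of equal size, under a condition on $\lambda$ that we call (C). In the $s$-server queue, (C) admits every convex rate, and every nondecreasing rate that is convex on $\{0,\dots,s\}$. Proposition 1 determines when the threshold is finite.

Theorem 2 shows that, for divisible batches, (C) is necessary if the conclusion is to hold for all costs, batch distributions and affine rescalings of the rate. Theorem 3 treats indivisible batches of unequal size, with one server and a nondecreasing rate. We also show that the stopping rule in Theorem 3 of Legros (2021) needs a correction for local minima below $s-1$.

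**Structure of the paper.** Related work is reviewed in Section 2 and the model is set out in Section 3. Section 4 contains the optimality theorem and the computation of the threshold. Section 5 examines what happens when its assumptions fail, and Section 6 lists open questions. All proofs are in the appendix.

## 2 Literature review

**Individual arrivals.** Threshold admission goes back to Naor (1969) and Knudsen (1972). The standard method propagates convexity through value iteration (Koole, 2007). Niño-Mora (2002) treats state-dependent birth and death rates by index methods, under monotonicity and concavity conditions on their difference. Sanders et al. (2017) obtain thresholds for many-server systems with a constant arrival rate and a peaked revenue rate. The individual-arrival case of Theorem 1 is elementary and close to this literature. Our main contribution concerns batches.

**Batch arrivals.** With constant arrival rates, Örmeci and Burnetas (2004) prove threshold results for a multi-class loss system, and Yildirim and Hasenbein (2010) study admission and pricing with one server. Çil et al. (2007) consider indivisible batches, several classes and a finite buffer. They prove monotonicity for one server and equal batch sizes, observe it numerically for several servers, and give counterexamples for unequal sizes. We have one class, but allow several servers and state-dependent arrivals. Bekker and Borst (2006) prove threshold optimality, under certain conditions, for jobs that add random work to a queue with a workload-dependent service rate. Our quantity $F_n$ for indivisible batches is in the spirit of their evaluation of a job over the levels that it adds. We know of no earlier threshold theorem for batches whose arrival rate, and hence rejection cost, depends on the state.

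**Methodological approach.** Replacing rejection costs by throughput rewards is classical. Solving a problem that terminates at level $n$, and then verifying its solution, follows Koçağa and Ward (2010), Adusumilli and Hasenbein (2010) and Legros (2021). Recursions for skip-free decision processes appear in Wijngaard and Stidham (1986) and Stidham and Weber (1989). What we add is a way to determine the sign of the gain from admission without showing that this gain is monotone.

## 3 Model description

**The queueing model.** When $x$ customers are present, batches arrive at rate $\lambda(x)\ge0$, with $\lambda(0)>0$. Batch sizes are independent copies of a positive integer variable $B$ with mean $b<\infty$. We write $\beta_i=P(B\ge i)$. Customers leave one at a time at rate $\mu(x)$. The system costs $h(x)$ per time unit, and each rejected customer costs $c_R>0$. Throughout, we assume that

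- $\mu$ is nondecreasing and concave, with $\mu(0)=0<\mu(1)$;
- $h$ is convex, with $h(0)=0<h(1)$.

The *$s$-server model* has $\mu(x)=\min(x,s)$ and $h(x)=c_Nx$, with $c_N>0$. With $B\equiv1$, it is the model of Legros (2021). Abandonment at rate $\nu\le1$ is covered by $\mu(x)=\min(x,s)+\nu(x-s)^+$.

The manager sees the size $k$ of an arriving batch and admits $a\in\mathcal A(k)$ of its members. Batches are *divisible* if $\mathcal A(k)=\{0,1,\dots,k\}$, and *indivisible* if $\mathcal A(k)=\{0,k\}$.

**Shape of the arrival rate.** The following condition is central.

> **(C)** There is $r\in\{0,1,\dots\}\cup\{\infty\}$ such that $\lambda$ is convex on $\{x\le r\}$ and, on $\{x\ge r\}$, $\lambda$ is nondecreasing and $\mu$ is constant.

Every convex $\lambda$ satisfies (C) with $r=\infty$. In the $s$-server model, a nonincreasing rate satisfies (C) if and only if it is convex. A nondecreasing rate satisfies (C) if and only if it is convex on $\{0,\dots,s\}$, which is automatic for $s=1$.

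**Optimization problem.** A policy may randomize and may use the whole past. Let $X(t)$ be the number of customers, starting from any fixed state. Let $C(t)$ be the cost incurred up to time $t$, taken to be infinite after an explosion. We minimize
$$J=\limsup_{t\to\infty}\frac{E\,C(t)}{t}.$$

For divisible batches, the policy with *threshold* $n$ admits $\min(k,(n-x)^+)$ customers. For indivisible batches of equal size $B\equiv K$, it admits the batch if and only if $x<n$. The threshold $\infty$ admits everybody. We denote the cost of a finite threshold $n$ by $g^n$, and set $g^*=\inf_{n<\infty}g^n$.

## 4 Admission control with batch arrivals

### 4.1 Computation of the optimal threshold

We begin by writing $g^n$ as a running average. Define
$$f(x)=h(x)+c_R\big(b\lambda(x)-\mu(x)\big),$$
and define weights $\pi_x$ by
$$\pi_0=1,\qquad \mu(x)\pi_x=\sum_{y<x}\pi_y\lambda(y)\beta_{x-y},\quad x\ge1.\tag{1}$$
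Let $w_0=1$ and $F_0=f(0)$. For $n\ge1$ and divisible batches, let $w_n=\pi_n$ and $F_n=f(n)$. For $n\geq 1$ and indivisible batches of size $K$, let
$$w_n=\pi_{n-1}\lambda(n-1)\sum_{x=n}^{n+K-1}\frac1{\mu(x)},\qquad F_n=\frac{\sum_{x=n}^{n+K-1}f(x)/\mu(x)}{\sum_{x=n}^{n+K-1}1/\mu(x)}.$$

**Lemma 1.** *For every arrival rate and every finite $n$,*
$$g^n=\frac{\sum_{i=0}^nw_iF_i}{\sum_{i=0}^nw_i}.\tag{2}$$

This suggests the threshold
$$m=\inf\{n\ge0:F_{n+1}\ge g^n\}.$$
If $\lambda$ is positive everywhere, then so are the weights, and $m$ is the first $n$ with $g^{n+1}\ge g^n$. In all cases $w_1>0$, so (2) gives
$$F_n<g^n\le g^{n-1}\quad\text{and}\quad g^n<f(0),\qquad\text{for finite } n \text{ with }1\le n\le m.\tag{3}$$

To compare thresholds with other policies, we use a sequence $d(1),d(2),\dots$, with $d(0)=0$. It represents the gain $c_R-(V(x)-V(x-1))$ from admitting an $x$-th customer, where $V$ is the relative value function. The best expected gain from a batch is
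$$G_d(x)=E\max_{a\in\mathcal A(B)}\sum_{i=1}^ad(x+i).$$

**Lemma 2 (Verification).** *If a number $g$ and a bounded sequence $d$ satisfy*
$$g+\lambda(x)G_d(x)\le f(x)+\mu(x)d(x),\qquad x\ge0,\tag{4}$$
*then $J\ge g$ for every policy and every initial state.*

Condition (C) enters the proof of Theorem 1 through the next lemma.

**Lemma 3.** *Assume (C), and let $A=h+\alpha\lambda-\theta\mu$ with $\alpha,\theta\ge0$. If $x<y$ and $A(x)\le A(y)$, then $A$ is nondecreasing from $y$ on. In particular, $A(y)\le\max(A(x),A(z))$ for $x\le y\le z$.*

**Theorem 1.** *Assume one of the following:*

- *(a) customers arrive individually, and $\lambda$ is arbitrary;*
- *(b) batches are divisible, $B$ has any distribution with finite mean, and (C) holds;*
- *(c) batches are indivisible, $B\equiv K$, and (C) holds.*

*Then $J\ge g^*$ for every policy and every initial state, and some threshold, possibly infinite, has cost $g^*$. In cases (b) and (c), the threshold $m$ is optimal whenever it is finite.*

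The next proposition settles whether a finite threshold suffices.

**Proposition 1.**

*(i) In the $s$-server model, for any arrival rate, $g^*=g^n$ for some $n<c_R(b\lambda(0)+s)/c_N$.*

*(ii) In cases (b) and (c), $m=\infty$ if and only if*
$$f\text{ is nonincreasing and }f(1)<f(0).\tag{5}$$
*If, in addition, $\lambda$ is positive everywhere, then (5) holds if and only if no finite threshold is optimal.*

In particular, the model of Legros (2021) always has a finite optimal threshold when $c_N>0$, and it is found by evaluating (2) over the range in (i). Under (C), the following procedure stops after finitely many iterations.

**Algorithm 1: Optimal threshold in cases (b) and (c), for positive $\lambda$.**

1. *Initialisation.* If (5) holds, return $\infty$. Otherwise, set $n=0$ and $g^0=f(0)$.
2. *Iteration step.* If $F_{n+1}\ge g^n$, return $n$. Otherwise, compute $g^{n+1}$ from (1)–(2), replace $n$ by $n+1$, and repeat.

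The lower bound in Theorem 1 extends to $h\equiv0$ for policies with $\limsup_t t^{-1}\int_0^tE\,X(u)\,du<\infty$. To see this, apply it with $h(x)=\varepsilon x$ and let $\varepsilon\downarrow0$.

### 4.2 Applicability of the results

**Linear attraction with abandonment.** Let $\lambda(x)=\lambda_0+\gamma x$ with $\gamma\ge0$, let $h(x)=c_Nx$, and let $\mu(x)=\min(x,s)+\nu(x-s)^+$ with $0\le\nu<1$. Condition (C) holds. In cases (b) and (c), a finite threshold is therefore optimal if and only if $c_N+c_Rb\gamma>c_R\nu$.

**A value function that is not convex.** Take $s=c_N=c_R=1$, divisible batches of size 2, and the nonincreasing convex rate $\lambda=(4,2,0,0,\dots)$. Then
$$(g^0,g^1,g^2,g^3)=(8,\ 24/5,\ 36/17,\ 52/25),$$
and $m=3$ is optimal. The increments $V(x)-V(x-1)$ for $x=1,2,3$ are $15/25$, $-2/25$ and $23/25$. Thus $V$ is neither monotone nor convex, and Theorem 1(b) cannot be proved by propagating these properties.

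## 5 Analysis of the remaining cases

### 5.1 Arrival rates that violate (C)

We write the rate as $\lambda_0+\gamma\ell(x)$. Here $\lambda_0$ is a baseline demand, the profile $\ell$ describes the reaction to the crowd, and $\gamma$ is the strength of that reaction.

**Theorem 2.** *Consider the $s$-server model with divisible batches, and let $\ell(0),\ell(1),\dots$ be nonnegative. The following are equivalent.*

*(i) The profile $\ell$ satisfies (C).*

*(ii) For all $\lambda_0,\gamma,c_N,c_R>0$ and every batch distribution with finite mean, a threshold policy is optimal for $\lambda=\lambda_0+\gamma\ell$.*

*If (i) fails, then (ii) already fails for a distribution with two batch sizes.*

Hence the convexity assumed by Legros (2021) for decreasing rates is unnecessary for individual arrivals, but is exactly what divisible batches require. For increasing rates and $s\ge2$, monotonicity alone is not enough. Two examples show its other limitations.

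**The first local minimum need not be optimal.** Take individual arrivals, $s=4$, $c_R=1$, $c_N=0.1$ and $\lambda=(1,1,3,3,\dots)$. Equation (2) gives Table 1.

Table 1: Threshold costs for a nondecreasing rate that violates (C)

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $g^n$ | 1 | 0.550 | 0.680 | 0.617 | 0.481 |

The first local minimum is at $n=1$, yet $g^4<g^1$. The inequalities are strict, so they survive a perturbation that makes $\lambda$ strictly increasing. Theorem 3 of Legros (2021), whose proof is written out for minima at or above $s$, therefore needs a restriction. It is valid for minima $n\ge s-1$, by (2), because $f$ increases from $s$ on. By Theorem 1, it is valid at every level under (C).

**Equal batch sizes do not remove the need for a shape condition.** Take indivisible batches of size 2, $s=3$, $c_N=4$, $c_R=11$ and $\lambda=(1/5,1/3,1,1,\dots)$. Then $g^*=g^3=262/65$. Admitting only in states 0 and 2 costs $4<g^*$.

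### 5.2 Indivisible batches of unequal size

When batches cannot be split and differ in size, it is natural to let the threshold depend on the size.

**Theorem 3.** *Let batches be indivisible, with any distribution of finite mean. Suppose that, on $\{x\ge1\}$, $\mu$ is constant and $\lambda$ is nondecreasing. Then there are integers $n_k\ge0$ such that admitting a batch of size $k$ if and only if $x<n_k$ is optimal among all policies. They satisfy $n_k-1\le n_{k+1}\le n_k$, and $n_k=0$ for large $k$.*

This fails with two servers, even for a constant rate. Take $s=2$, $c_N=1$, $c_R=3$, $\lambda\equiv27/2$, $P(B=1)=1/9$ and $P(B=3)=8/9$. Then (4) holds with equality for
$$g=219/2,\qquad d(1)=-1/4,\qquad d(x)=(3-x)/2\quad(x\ge2).$$
By identity (6) in Appendix A, a policy taking maximizing actions costs $g$. To match this cost, a rule with finite size-dependent thresholds must admit triples and refuse single customers in state 0. It must also admit single customers in state 1. No such rule does both.

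## 6 Conclusion

Under (C), optimal admission reduces to choosing one threshold, both for divisible batches and for indivisible batches of equal size. For divisible batches in the $s$-server model, no larger class of profiles has this property for all parameters. For individual arrivals, the reduction holds for every rate.

We have not characterized the profiles for which thresholds are optimal with indivisible batches of equal size. Discounted costs and time-varying rates are also left open, because our arguments compare $f$ with a single constant $g$.

## A Proof of Lemma 1

*Proof.* Consider a stationary rule $a(x,k)$ whose admissions never take the state above some fixed level. It has a single recurrent class, which is finite and contains 0. Let $p$ be its stationary law. Since departures occur one at a time, $p$ satisfies the cut equations
$$\mu(y)p_y=\sum_{x<y}p_x\lambda(x)P\big(a(x,B)\ge y-x\big),\qquad y\ge1.$$
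Summing over $y$ shows that the admission and departure rates are equal. The rejection rate is therefore $\sum_xp_x(b\lambda(x)-\mu(x))$, and $J=\sum_xp_xf(x)$. Multiplying the cut equations by $d(y)$ before summing gives, for any sequence $d$,
$$J=\sum_xp_xR(x),\qquad R(x)=f(x)+\mu(x)d(x)-\lambda(x)E\sum_{i=1}^{a(x,B)}d(x+i).\tag{6}$$

Under threshold $n$, the cut equations for $y\le n$ are those in (1), so $p_y=p_0\pi_y$ for $y\le n$. For divisible batches, $p_y=0$ above $n$, and (2) follows. For indivisible batches of size $K$, the cut equations give, for any sequence $v$,
$$\sum_yp_yv(y)=p_0\Big(v(0)+\sum_{x<n}\pi_x\lambda(x)\sum_{i=1}^K\frac{v(x+i)}{\mu(x+i)}\Big).$$
Taking $v=f$ and $v\equiv1$ yields (2). □

## B Proof of Lemma 2

*Proof.* We may assume $J<\infty$, so there is no explosion. Since $h(x)\ge h(1)x$, we have $\int_0^tE\,X(u)\,du=O(t)$. Hence $E\,X(t_j)$ is bounded along some sequence $t_j\to\infty$. Since $\mu(x)\le\mu(1)x$, the number $D(t)$ of departures by time $t$ is integrable. Thus $\sup_{u\le t_j}X(u)\le X(t_j)+D(t_j)$ is integrable.

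Let $V(x)=\sum_{y=1}^x(c_R-d(y))$, so that $|V(x)|=O(x)$. If $a$ members of a batch of size $k$ are admitted in state $x$, then $C+V(X)$ jumps by $c_Rk-\sum_{i=1}^ad(x+i)$. At a departure it jumps by $d(x)-c_R$. Whatever the decision, its drift in state $x$ is at least
$$f(x)+\mu(x)d(x)-\lambda(x)G_d(x)\ge g.$$

Let $\tau_N$ be the first time at which $X>N$. Before $\tau_N$ the rates are bounded and the jumps are integrable, so Dynkin's formula gives
$$E\,C(t_j\wedge\tau_N)+E\,V(X(t_j\wedge\tau_N))-V(X(0))\ge g\,E(t_j\wedge\tau_N).$$
Let $N\to\infty$, using monotone and dominated convergence. We obtain $E\,C(t_j)\ge gt_j-O(1)$, and so $J\ge g$. □

## C Proof of Lemma 3

*Proof.* The sequence $A$ is convex up to $r$ and nondecreasing from $r$ on. Therefore, once one of its increments is nonnegative, all later ones are. If $x<y$ and $A(x)\le A(y)$, some increment between $x$ and $y$ is nonnegative. Both claims follow. □

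## D Proof of Theorem 1

*Proof.* In each case we construct a bounded solution of (4). In cases (b) and (c) with $m<\infty$, we do so with $g=g^m$. Lemma 2, applied in particular to the other thresholds, then gives $J\ge g^m=g^*$.

**Individual arrivals.** Let $g=g^*$, and set
$$S_n=\sum_{x\le n}\pi_x(f(x)-g),\qquad T_n=\sum_{x\le n}\pi_x(h(x)-g),\qquad S_{-1}=T_{-1}=0.$$
By (2), $S_n\ge0$. Since $\mu(x+1)\pi_{x+1}=\lambda(x)\pi_x$, we have $S_n=T_n+c_R\lambda(n)\pi_n$.

Let $z=\inf\{n\ge0:T_n\ge0\}$, possibly infinite. For $n<z$ we have $0\le S_n<c_R\lambda(n)\pi_n$, and we set $d(n+1)=S_n/(\lambda(n)\pi_n)$. For $n\ge z$ we set $d(n+1)=c_R$. Then $0\le d\le c_R$ and $G_d(x)=d(x+1)$.

For $x\le z$ we have $\pi_x>0$ and
$$\pi_x\big(\lambda(x)d(x+1)-\mu(x)d(x)\big)\le S_x-S_{x-1}=\pi_x(f(x)-g),$$
which is (4). For $x>z$, inequality (4) reads $g\le h(x)$. It holds because $T_z\ge T_{z-1}$ implies $h(z)\ge g$, and $h$ is increasing.

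**Divisible batches: construction.** For any finite $n$, let $g=g^n$ and set $d(x)=0$ for $x>n$. Define $d(n),\dots,d(1)$ successively by
$$\mu(x)d(x)=g-f(x)+\lambda(x)L(x),\qquad L(x)=\sum_{i\ge1}\beta_id(x+i).\tag{7}$$
In (6) for threshold $n$, we then have $R(x)=g$ for $1\le x\le n$. Since $J=g$ and $p_0>0$, also $R(0)=g$. Thus (7) holds at $x=0$ as well.

**Divisible batches: $d\ge0$ when $n\le m$.** This is trivial for $n=0$, so let $n\ge1$. Let $x_1$ be the first state with $f(x_1)\le g$. By (3), $1\le x_1\le n$ and $f(n)<g$. Lemma 3 gives $f\le g$ on $[x_1,n]$. Downward induction in (7) then gives $d(x)\ge0$ for $x\ge x_1$.

For the states below $x_1$, we divide (7) by the arrival rate. The convex sequence $h-c_R\mu$ is at most $g$ at $0$ and at $x_1$, hence also in between. Therefore
$$0<f(x)-g\le c_Rb\lambda(x),\qquad x<x_1.$$
For these states we can define
$$\chi(x)=\frac{f(x)-g}{\lambda(x)}\in(0,c_Rb],\qquad \rho(x)=\frac{\mu(x)}{\lambda(x)}.$$

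The sequence $\chi$ is nonincreasing. Indeed, fix $1\le x<x_1$ and let
$$A=f-\chi(x-1)\lambda=h+\big(c_Rb-\chi(x-1)\big)\lambda-c_R\mu.$$
Then $A(x-1)=g$ and $A(x_1)\le g$. Lemma 3 gives $A(x)\le g$, that is, $\chi(x)\le\chi(x-1)$.

Equation (7) reads $L(x)=\chi(x)+\rho(x)d(x)$ for $0\le x<x_1$. By the definition of $L$, we also have $L(x-1)-L(x)=d(x)-E\,d(x+B)$. Hence
$$(1+\rho(x))d(x)\ge\rho(x-1)d(x-1)+E\,d(x+B),\qquad1\le x<x_1.$$
The negative part $v=\max(-d,0)$ therefore satisfies
$$(1+\rho(x))v(x)\le\rho(x-1)v(x-1)+E\,v(x+B),\qquad1\le x<x_1.\tag{8}$$

Suppose that $v$ is not identically zero, and let $z$ be the first state with $v(z)>0$. Sum (8) over $z\le x<x_1$. As $v(z-1)=0$, the terms in $\rho$ on the right total at most those on the left. As $v$ vanishes from $x_1$ on and $B\ge1$, we obtain
$$\sum_{x\ge z}v(x)\le E\sum_{x\ge z}v(x+B)\le\sum_{x>z}v(x).$$
This contradicts $v(z)>0$. So $d\ge0$, whence $G_d=L$, and (4) holds with equality for $x\le n$.

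Finally, let $n=m<\infty$, including the case $m=0$. Then $f(m)\le g\le f(m+1)$. By Lemma 3, $f(x)\ge g$ for all $x>m$, which is (4) in those states.

**Indivisible batches: construction.** Fix a finite $n\le m$ and let $g=g^n$. Put
$$\varphi(x)=\frac{f(x)-g}{\mu(x)}\quad(x\ge1),\qquad\Phi(x)=\sum_{i=1}^K\varphi(x+i)\quad(x\ge0).$$
Note that $\Phi(x)$ has the sign of $F_{x+1}-g$. Write $W(x)=\sum_{i=1}^Kd(x+i)$, so that $G_d=W^+$. Define $d$ on $\{x\geq 1\}$ by the downward recursion
$$d(x)=-\varphi(x)+\eta(x),\qquad\eta(x)=\mathbb 1_{x<n}\,\frac{\lambda(x)}{\mu(x)}W(x)^+.$$
Then
$$W(x)=-\Phi(x)+\sum_{i=1}^K\eta(x+i),\qquad \eta\ge0.\tag{9}$$

We need the following fact.

> $(*)$ Suppose that $x\ge1$ and $\Phi(x)\ge\max(0,\Phi(x-1))$, or that $x=0$, $\Phi(0)\ge0$ and $g=f(0)$. Then $\Phi$ is nondecreasing from $x$ on, and $\varphi\ge0$ from $x+K$ on.

To prove it, let $y$ maximize $\varphi$ on $[x+1,x+K]$, and let $\theta=\varphi(y)\ge0$. The sequence $A=f-\theta\mu$ satisfies $A(y)=g$. It also satisfies $A(x)\le g$. For $x\ge1$ this is because $\varphi(x)\le\varphi(x+K)\le\theta$, and for $x=0$ because $f(0)=g$. By Lemma 3, $A\ge g$ from $y$ on, that is, $\varphi\ge\theta$ from $y$ on. In particular $\varphi(x+K+1)\ge\varphi(x+1)$, so $\Phi(x+1)\ge\Phi(x)\ge0$. Iterating proves $(*)$.

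**Indivisible batches: $W>0$ below $n$.** Let $n\ge1$. By (3), $\Phi(n-1)<0$. Let $x_1$ be the first state with $\Phi(x_1)<0$. The hypothesis of $(*)$ cannot hold at any $1\le x\le n-1$. Hence $\Phi$ is decreasing on $[0,x_1]$ and negative on $[x_1,n-1]$. By (9), $W>0$ on $[x_1,n-1]$.

If $W(x)\le0$ for some $1\le x<x_1$, then $\eta(x)=0$, and (9) gives $W(x-1)\le W(x)\le0$. Repeating this step gives $W(0)\le0$. It thus suffices to show that $W(0)>0$.

Apply (6) to threshold $n$. For $x\ge1$,
$$R(x)=g+\mathbb 1_{x<n}\lambda(x)\big(W(x)^+-W(x)\big)\ge g.$$
Therefore $R(0)=f(0)-\lambda(0)W(0)\le g$. Since $g<f(0)$ by (3), we get $W(0)>0$. Hence $W>0$ on $[0,n-1]$. It follows that $R(x)=g$ for $x\ge1$, and then for $x=0$ too. Thus (4) holds with equality for $x<n$.

Now let $n=m<\infty$, including the case $m=0$. Then $(*)$ applies at $x=m$. So $W(x)=-\Phi(x)\le0$ for $x\ge m$, and (4) holds with equality everywhere. By $(*)$ again, $M=\sup d^+$ is finite. Replace $d$ by the bounded sequence $\max(d,-KM)$. A sum of $K$ consecutive terms that contains a modified term is nonpositive both before and after the change. Thus $G_d$ is unchanged, and (4) still holds.

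**Cases (b) and (c) with $m=\infty$.** By (3), $g^n\downarrow g^*$. Let $d^n$ be the sequence constructed above for level $n$, without truncation. It satisfies (4) with equality, with $g=g^n$, for $x<n$. Since $g^n\ge0$, we have $d^n(x)\ge\min(0,-f(x)/\mu(x))$.

For an upper bound, choose $x_2\ge1$ with $h(x_2)\ge g^0$. For $x\ge x_2$ and $x>n$, the construction gives $d^n(x)\le c_R$. If $x_2\le x\le n$ and $d^n\le c_R$ above $x$, then $G_{d^n}(x)\le c_Rb$, and
$$\mu(x)d^n(x)\le g^0-f(x)+c_Rb\lambda(x)\le c_R\mu(x).$$
So $d^n\le c_R$ on $[x_2,\infty)$. Finitely many further steps of the recursion bound $d^n$ above on all states, uniformly in $n$.

A subsequence of $(d^n)$ thus converges pointwise to a sequence $d$ that is bounded above. In case (b), $d^n\ge0$, and $G_{d^n}(x)\to G_d(x)$ by dominated convergence. In case (c), $G_d(x)$ is a continuous function of $K$ coordinates. So $d$ satisfies (4) with $g=g^*$. In case (c) we truncate it as above. Lemma 2 gives $J\ge g^*$.

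**The bound is attained.** In any of the three cases, suppose that no finite threshold attains $g^*$. Then infinitely many $w_n$ are positive, so arbitrarily high states can be reached from 0. The chain that admits everybody is therefore irreducible.

Take thresholds $n\to\infty$ with $g^n\to g^*$, and let $p^n$ be their stationary laws. Since $\sum_xp^n_xh(x)\le g^n$, these laws are tight. Since $p^n_x=p^n_0\pi_x$ for $x\le n$, a subsequence converges to a probability $p$ proportional to $\pi$. Fatou's lemma gives $\sum_xp_xh(x)\le g^*$.

By (1), $p$ solves the cut equations of the chain that admits everybody, and hence its balance equations. Summing the cut equations gives $b\sum_xp_x\lambda(x)=\sum_xp_x\mu(x)$, which is finite because $\mu\le\mu(1)h/h(1)$. The jump chain thus has the finite invariant measure $p_x(\lambda(x)+\mu(x))$. So the process is nonexplosive and ergodic with law $p$. Its transition probabilities satisfy $P_t(x,y)\le p_y/p_x$, and dominated convergence gives $J=\sum_yp_yh(y)\le g^*$ from every initial state. □

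## E Proof of Proposition 1

*Proof.* (i) Suppose that $f(x)\ge f(0)$ for all $x>N$. For $n>N$, (2) shows that $g^n$ is an average of $g^N$ and of numbers that are at least $g^0$. Therefore
$$g^*=\min_{n\le N}g^n.\tag{10}$$
In the $s$-server model, $f(x)\ge c_Nx-c_Rs$ and $f(0)=c_Rb\lambda(0)$. We may thus take for $N$ the largest integer strictly below $c_R(b\lambda(0)+s)/c_N$.

(ii) If $m=\infty$, then $F_n<f(0)$ for all $n\geq 1$, so $f$ does not tend to infinity. A finite $r$ in (C) would give $f\ge h-c_R\mu(r)\to\infty$. Hence $r=\infty$ and $f$ is convex. A convex sequence that does not tend to infinity is nonincreasing. If $f(1)=f(0)$, it is constant and $m=0$. This proves (5).

Conversely, assume (5). Then $F_1\le f(1)<F_0$. Moreover, $F_n$ is nonincreasing: for indivisible batches, moving the window drops its largest value and adds one that is no larger than any other. Since $w_0>0$, (2) gives $g^n>F_{n+1}$ for all $n$, so $m=\infty$.

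Finally, let $\lambda$ be positive. If $m=\infty$, then $g^n$ is strictly decreasing and no finite threshold is optimal. If $m<\infty$, it is optimal by Theorem 1. □

## F Proof of Theorem 2

*Proof.* If $\ell$ satisfies (C), then so does $\lambda_0+\gamma\ell$, and Theorem 1 gives (ii).

Suppose that $\ell$ violates (C), and let $\delta(x)=\ell(x)-\ell(x-1)$. Consider the inequalities
$$\delta(x+1)\ge\delta(x)\quad(1\le x<s),\qquad\delta(x+1)\ge\min(\delta(x),0)\quad(x\ge s).\tag{11}$$
Together they imply (C), with $r=\inf\{x\ge s:\delta(x)\ge0\}$. So there is a first index $x=j$ at which (11) fails.

Let $H(x)=c_Nx-c_R\mu(x)+\ell(x)$, with costs to be chosen. Since (11) holds below $j$, a nonnegative increment of $H$ within $[0,j]$ is followed only by nonnegative increments within $[0,j]$. Hence
$$H(y)\le\max(H(x),H(j)),\qquad x\le y\le j.\tag{12}$$

**A limiting system.** For $\lambda_0>0$ and a sequence $v$, define
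$$\mathcal M_0v=v(0),\qquad\mathcal M_nv=\frac{\mu(n)\mathcal M_{n-1}v+\lambda_0v(n)}{\mu(n)+\lambda_0},\qquad[v]=v(j)-\mathcal M_{j-1}v.$$
The number $\mathcal M_nv$ is an average of $v(0),\dots,v(n)$ with positive weights, and it tends to $v(n)$ as $\lambda_0\to\infty$. With $\iota(x)=x$, we have $[\iota]>0$ and $[\mu]>0$. Also $[\ell]/[\iota]\to\delta(j)>\delta(j+1)$ as $\lambda_0\to\infty$. Fix $\lambda_0$ such that $\sigma=[\ell]/[\iota]>\delta(j+1)$, and choose the costs as follows.

*Case 1: $j<s$.* Here $[\mu]=[\iota]$. Take positive costs with $c_R-c_N=\sigma$.

*Case 2: $j\ge s$.* Here $\delta(j+1)<0$. Take $\max(0,-\sigma)<c_N<-\delta(j+1)$ and $c_R=(c_N+\sigma)[\iota]/[\mu]$.

In both cases, $[H]=0$ and $H(j+1)<H(j)$. Writing $\bar g_n=\mathcal M_nH$, we obtain
$$\bar g_{j-1}=\bar g_j=H(j)>\bar g_{j+1}.$$
Moreover, $\bar g_n\ge H(j)$ for $n<j$. Otherwise $H(x)<H(j)$ for some $x\le n$, and (12) gives $H\le H(j)$ on $[n,j]$. Then $\bar g_j$, which is an average of $\bar g_n$ and $H(n+1),\dots,H(j)$ with positive weights, would be below $H(j)$.

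Now increase $c_N$ slightly. This makes $[H]$ positive, and by continuity
$$\bar g_{j-1}<\bar g_j,\qquad\bar g_{j+1}<\min_{n\le j}\bar g_n.\tag{13}$$

**An approximating queue.** For an integer $k\ge2$, let $P(B=1)=1/k$, $P(B=k)=1-1/k$ and $\gamma=1/(c_Rb)$. Then $f=H+c_Rb\lambda_0$. As $k\to\infty$, we have $\lambda(x)\to\lambda_0$ and $\beta_i\to1$ for fixed $x$ and $i$. Equation (1) becomes $\mu(x)\pi_x=\lambda_0\sum_{y<x}\pi_y$ in the limit. Therefore $g^n-c_Rb\lambda_0\to\bar g_n$ for each $n$.

Since $H\to\infty$, (10) holds with some $N>j$ that does not depend on $k$. By (13), for large $k$ the minimum is attained above $j$. Passing to a subsequence, we may assume that $g^*=g^n$ for a fixed $n\in(j,N]$.

Let $d$ be given by (7) for this $n$. As $k\to\infty$, it converges to the unique solution of
$$\mu(x)\bar d(x)=\bar g_n-H(x)+\lambda_0\sum_{y=x+1}^n\bar d(y),\qquad1\le x\le n.$$
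Substitution shows that $\bar d(x)=(\bar g_{x-1}-\bar g_x)/\lambda_0$. By (13), $d(j)<0$ for large $k$.

Modify threshold $n$ by refusing batches of size 1 in state $j-1$. For $k\ge n$, all states $0,\dots,n$ are recurrent under the new rule. By (6) and (7), its cost is
$$g^n+p_{j-1}\lambda(j-1)\,d(j)/k<g^*,$$
where $p$ is its stationary law. So no finite threshold is optimal. For large $k$ we also have $b\lambda_0>s$, so admitting everybody has infinite cost. □

## G Proof of Theorem 3

*Proof.* On $\{x\ge1\}$, $f$ increases to infinity. Choose $N\ge1$ with $f(N)\ge f(0)$. For $g\in[\min f,f(0)]$, set $d(x)=(g-f(x))/\mu(1)\le0$ for $x\ge N$. Define $d(N-1),\dots,d(1)$ by requiring equality in (4). Equality then holds for all $x\ge1$.

The function $g\mapsto g-f(0)+\lambda(0)G_d(0)$ is continuous, by downward induction and bounded convergence. It is nonnegative at $g=f(0)$. It is nonpositive at $g=\min f$, where $d\le0$. Fix a zero $g$ of this function. Then (4) holds with equality everywhere.

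Let $n$ be the number of states $x\ge1$ with $f(x)<g$. Downward induction gives $d(x)\le0$ for $x>n$ and $d(x)>0$ for $1\le x\le n$. Put $W_k(x)=\sum_{i=1}^kd(x+i)$ for $k\ge1$. This sign pattern has two consequences.

1. If $W_k(x)>0$, then $x<n$. If also $x\ge1$, then $W_{k+1}(x-1)=d(x)+W_k(x)>0$.
2. If $W_{k+1}(x)>0$, then $W_k(x)>0$. Indeed, either all the terms of $W_{k+1}(x)$ are positive or its last term is nonpositive.

Together they show that $\{x:W_k(x)>0\}=\{x:x<n_k\}$ for integers $n_k\le n$ with $n_k-1\le n_{k+1}\le n_k$. Since $d(x)\to-\infty$, we have $n_k=0$ for large $k$. The rule with these thresholds takes maximizing actions, and its admissions stay below a fixed level. By (6), its cost is $g$.

Finally, let $M=\sum_xd(x)^+$. Replacing $d$ by the bounded sequence $\max(d,-M)$ leaves every $W_k(x)^+$ unchanged, and so preserves (4). By Lemma 2, no policy costs less than $g$. □
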